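# Bi-Deflected Linear Decision Rules and the Limits of Conic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the bi-deflected linear decision rule of Goh and Sim can be improved when the uncertainty has known mean and covariance and unrestricted support. We consider multi-stage models with $m$ recourse variables and nonnegative recourse costs, in which the bounds of each variable can be repaired at no more than $\kappa$ times its own cost. The second-order conic program of the rule matches every policy within a factor of two in cost, if that policy faces standard deviations larger by a factor $O(\sqrt{\kappa\log m})$. For homogeneous models, this gives a cost ratio of $O(\sqrt{\kappa\log m})$ with no change in the uncertainty.

Our main result is a matching lower bound. For large $m$ and $2\le\kappa\le m^{1/100}$, we construct a homogeneous two-stage model on which every safe linear, second-order conic or semidefinite approximation with ratio at most $\sqrt{\kappa\log_2m}/66$ has size at least $\exp(m^{1/9})$. The bound concerns approximations whose constraints do not depend on the first-stage costs. It needs no complexity assumption, and uses a recent rank theorem of Pelleriti and Pokutta. We also show that optimal deflections under expectation constraints can be found by convex programming, which answers a question of Goh and Sim.

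## 1 Introduction

Linear programs with recourse are usually made tractable by restricting how the recourse may depend on the uncertainty. Ben-Tal et al. [2] proposed linear decision rules (LDRs) for this purpose. When the support is unrestricted, however, an LDR can respect a bound only by being constant. Chen et al. [7] therefore let the linear rule violate its bounds, and repaired each violation along a precomputed direction, called a deflection. Goh and Sim [12] extended this idea to two-sided bounds, non-anticipativity and expectation constraints. With known mean and covariance, their bi-deflected LDR (BDLDR) prices each repair by Scarf's bound [21] and leads to a second-order conic program (SOCP).

Richer approximations have since been built from lifted uncertainties (Georghiou et al. [11], Thomä et al. [23]), from lifted ambiguity sets (Bertsimas et al. [6]) and, for Wasserstein ambiguity, from semidefinite hierarchies (Hanasusanto and Kuhn [14]). Less is known about their distance from optimality. Kuhn et al. [16] estimate the loss of LDRs instance by instance, and [6] proves exactness for one recourse variable under complete recourse. Bertsimas and Goyal [5] and El Housni and Goyal [9] give approximation ratios for robust covering problems, in which moments play no role. For two-stage problems with uncertain right-hand sides of known mean and covariance, Bertsimas et al. [4] showed that exact optimization is NP-hard. This leaves open how good a tractable approximation can be.

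A separate literature bounds the size of conic formulations. It began with Yannakakis [24] and was extended to general cones by Gouveia et al. [13]. For constraint satisfaction problems, Lee et al. [17] proved superpolynomial semidefinite lower bounds, which Kothari and Lin [15] and Pelleriti and Pokutta [20] recently made essentially exponential. These results do not apply directly to a worst-case expectation. Their hard instances conceal one good assignment, which here would be one costly scenario. Under an identity covariance in dimension $N$, a given sign vector has probability at most $1/N$, so it may hardly affect the expected cost.

We overcome this difficulty and determine the best order of approximation for the class of models defined in Section 2. Our contributions are the following.

1. We prove a guarantee of order $\sqrt{\kappa\log m}$ for the BDLDR, where $\kappa$ is the relative cost of a deflection. In general it measures an inflation of the uncertainty, at a factor of two in cost. For homogeneous models it is a cost ratio. The numbers of stages and of expectation constraints enter only through $\kappa$ and $m$.

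2. For large $m$ and $2\le\kappa\le m^{1/100}$, we prove that no safe conic approximation of size below $\exp(m^{1/9})$, with constraints independent of the first-stage costs, improves this order. To our knowledge, neither the guarantee nor such a lower bound was known.

3. We show that the deflections can be optimized jointly with the linear rule in one convex program. Goh and Sim [12, Section 6.6] left this choice open.

Sections 2 and 3 define the models and the approximations. Section 4 analyzes the BDLDR, Section 5 constructs the hard model, and Section 6 derives the lower bound. Section 7 lists what remains open. Proofs are collected in Appendices A, B and C.

**Notations** We write $[N]=\{1,\dots,N\}$, $s^+=\max\{s,0\}$ and $s^-=(-s)^+$. A tilde marks a random variable, a prime a transpose, and $\circ$ a componentwise product. The all-ones vector is $e$, the $j$th unit vector is $e^j$, and $\|\cdot\|$ is the Euclidean norm. The field with two elements is $\mathbb Z_2$. A set of sign vectors is *$K$-wise uniform* if any $K$ coordinates of a uniformly chosen member are independent fair signs.

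## 2 Recourse Models with Bounded Deflection Cost

### 2.1 General Model

We write the model of [12] with scalar recourse variables:

$$
\begin{array}{ll}
\min & c^{0\prime}x+\sup_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}\big(d^{0\prime}y(\tilde z)\big)\\
\text{s.t.} & c^{l\prime}x+\sup_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}\big(d^{l\prime}y(\tilde z)\big)\le b_l\quad\forall l\in[M]\\
& Uy(\tilde z)=a(x)+A(x)\tilde z\\
& y_i(\tilde z)\ge0\quad\forall i\in J,\qquad y_i(\tilde z)\le\bar y_i\quad\forall i\in\bar J .
\end{array}\tag{2.1}
$$

Here $x\in\mathbb R^n$, the maps $a$ and $A$ are affine, and $\bar J\subseteq J\subseteq[m]$. Each $y_i$ is a measurable function of the components of $\tilde z\in\mathbb R^N$ in a given set $I_i$. Linear constraints on $x$ alone may be added. The model is *two-stage* if every $I_i=[N]$. It is *homogeneous* if $a\equiv0$ and $\bar J=\emptyset$.

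Let $\mathbb F(\rho)$ consist of all distributions on $\mathbb R^N$ with mean zero and covariance $\rho^2I$. We take $\mathbb F=\mathbb F(1)$. A change of variables gives this form for any known mean and positive diagonal covariance. If the sets $I_i$ are nested, as in a multi-stage problem, a triangular change of variables gives it for any positive definite covariance.

Every point of $\mathbb R^N$ is an atom of some member of $\mathbb F(\rho)$. The last two lines of (2.1) must therefore hold everywhere. We call such a $y$ a *feasible policy* for $x$.

### 2.2 Deflections

For $i\in J$, let $\mathcal K_i$ be the cone of vectors $p\in\mathbb R^m$ satisfying

$$
Up=0,\qquad p_j=0\ \text{ if } I_i\not\subseteq I_j,\qquad p_j\ge0\ \ \forall j\in J\setminus\{i\},\qquad p_j\le0\ \ \forall j\in\bar J\setminus\{i\}.
$$

A *deflection* for the lower bound of $y_i$ is a vector $p^i\in\mathcal K_i$ with $p^i_i=1$. One for its upper bound is a vector $q^i\in\mathcal K_i$ with $q^i_i=-1$. We put $q^i=0$ for $i\notin\bar J$. The *charge* of a vector $p$ in the $l$th cost is

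$$\gamma^l(p)=\sum_{j=1}^m(d^l_jp_j)^+ .$$

This is the coefficient in [12, (6.30)] when each variable forms its own group. Coarser groups can only lower it.

**Definition 1** *The model is $\kappa$-deflectable if deflections can be chosen for all finite bounds so that, for $l=0,\dots,M$,*

$$
\gamma^l(p^i)+\gamma^l(q^i)\le\kappa d^l_i\quad\forall i\in J,\qquad d^l_i=0\quad\forall i\notin J .
$$

Here $\kappa\ge1$. In particular, all recourse costs are nonnegative.

### 2.3 Motivation

Suppose a quantity is charged $c_+>0$ per unit when positive and $c_->0$ per unit when negative, as with holding and backlogging costs. Write it as a difference of two nonnegative variables. Raising both by one is a deflection for either of them.

A linear system whose states and controls are all priced in this way, or are free and costless, is thus $\kappa$-deflectable. We may take $\kappa$ to be the largest value of $1+\max\{c_+/c_-,c_-/c_+\}$, whatever the dynamics and the horizon. Sums of absolute deviations give $\kappa=2$. Definition 1 is nevertheless a restriction: it excludes a costless slack variable whose repair is costly.

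## 3 Model of Approximation

Let $\mathcal X(\rho)$ be the set of pairs $(x,t)\in\mathbb R^n\times\mathbb R^{M+1}$ for which some feasible policy satisfies

$$\sup_{\mathbb P\in\mathbb F(\rho)}\mathrm E_{\mathbb P}\big(d^{l\prime}y(\tilde z)\big)\le t_l,\qquad l=0,\dots,M.$$

Problem (2.1) minimizes $c^{0\prime}x+t_0$ over $\mathcal X(1)$ subject to $c^{l\prime}x+t_l\le b_l$. A safe method replaces $\mathcal X(1)$ by a subset.

**Definition 2** *For $\alpha,\rho>0$, a set $\mathcal A\subseteq\mathcal X(1)$ is an $(\alpha,\rho)$-approximation if*

$$(x,t)\in\mathcal X(\rho)\ \Longrightarrow\ (x,\alpha t)\in\mathcal A .$$

*Its size is the least order of a linear matrix inequality whose solution set, after imposing any linear equations, has $\mathcal A$ as an affine image.*

Thus $\alpha$ is a cost ratio, while $\rho$ measures conservatism by inflating the uncertainty, as in Ben-Tal et al. [3]. For a linear or second-order conic description, the size is at most the total dimension of the cones.

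**Remark:** The definition allows any auxiliary variables and real coefficients, and does not require a decision rule. It covers every safe method that writes down one such conic program with $x$ as a variable, including segregated, lifted and polynomial rules and fixed levels of semidefinite hierarchies. It does not cover methods that adapt their constraints to the first-stage costs, such as cutting-plane algorithms.

## 4 A Guarantee for the Bi-Deflected Linear Decision Rule

### 4.1 BDLDR of Goh and Sim [12]

Consider an LDR $r(z)=y^0+Yz$ satisfying

$$Uy^0=a(x),\qquad UY=A(x),\qquad Y_{ij}=0\quad\forall j\notin I_i.\tag{4.1}$$

Its BDLDR is

$$r(z)+\sum_{i\in J}r_i(z)^-p^i+\sum_{i\in\bar J}(r_i(z)-\bar y_i)^+q^i,$$

which is a feasible policy [12, Propositions 6 and 7]. Let $Y_i$ be the $i$th row of $Y$. By Scarf's bound, the expectation of $(s\pm Y_i\tilde z)^+$ under any $\mathbb P\in\mathbb F$ is at most

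$$\pi(s,Y_i)=\tfrac12\Big(s+\sqrt{s^2+\|Y_i\|^2}\Big).$$

Let $\mathcal B$ be the set of $(x,t)$ for which some solution of (4.1) satisfies, for all $l$,

$$
d^{l\prime}y^0+\sum_{i\in J}\gamma^l(p^i)\,\pi(-y_i^0,Y_i)+\sum_{i\in\bar J}\gamma^l(q^i)\,\pi(y^0_i-\bar y_i,Y_i)\le t_l.\tag{4.2}
$$

Then $\mathcal B\subseteq\mathcal X(1)$, and $\mathcal B$ is described by an SOCP of polynomial size.

### 4.2 Comparison of BDLDR with Arbitrary Policies

Put $\Lambda=1+\sqrt{2\ln(16m)}$. We first replace an arbitrary policy by an LDR whose fluctuations are controlled by its distance from the bounds. The argument is related to the rounding of Nemirovski et al. [18] and to the level-1 inequality for Boolean functions [19].

**Proposition 1** *Let $y$ be a feasible policy for $x$, and let $\rho>0$. There are a finitely supported $\mathbb P^*\in\mathbb F(\rho)$ and a solution of (4.1) such that $y^0=\mathrm E_{\mathbb P^*}(y(\tilde z))$ and*

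$$\rho\|Y_i\|\le\Lambda y^0_i\quad\forall i\in J,\qquad \rho\|Y_i\|\le\Lambda(\bar y_i-y_i^0)\quad\forall i\in\bar J.$$

**Proof:** Given in Appendix A.1.

Since one distribution serves all the variables, we can compare all $M+1$ costs at once.

**Theorem 1** *Let the model be $\kappa$-deflectable, and build $\mathcal B$ from deflections as in Definition 1. For every $\rho>0$, the set $\mathcal B$ is an $(\alpha,\rho)$-approximation with*

$$\alpha=1+\frac\kappa2\Big(\sqrt{1+\Lambda^2/\rho^2}-1\Big).$$

*In particular, it is*

1. *a $\big(1+\varepsilon,\ \tfrac12\Lambda\sqrt{\kappa/\varepsilon}\big)$-approximation for every $\varepsilon>0$;*
2. *a $(1+\kappa\Lambda/2,\ 1)$-approximation;*
3. *a $(\Lambda\sqrt\kappa,\ 1)$-approximation if the model is homogeneous.*

**Proof:** Given in Appendix A.2.

**Remark:** If $M=0$ and the first-stage cost is nonnegative, statements 2 and 3 bound the ratio of optimal values. If $M>0$, the recourse cost in each expectation constraint may grow by the same factor.

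### 4.3 Choosing the Deflections

With several costs, no single deflection need be best for all of them, and (4.2) contains products of the unknowns. These can be removed by the substitution used for linear programs with variable columns (Dantzig [8]).

**Proposition 2** *Suppose every finite bound has a deflection. The union of $\mathcal B$ over all choices of deflections is the set of $(x,t)$ for which (4.1) and the following convex system have a common solution:*

$$
\begin{array}{ll}
w^i\in\mathcal K_i,\quad w^i_i\ge\pi(-y^0_i,Y_i)&\forall i\in J\\
\bar w^i\in\mathcal K_i,\quad-\bar w^i_i\ge\pi(y_i^0-\bar y_i,Y_i)&\forall i\in\bar J\\
d^{l\prime}y^0+\sum_{i\in J}\gamma^l(w^i)+\sum_{i\in\bar J}\gamma^l(\bar w^i)\le t_l& l=0,\dots,M.
\end{array}\tag{4.3}
$$

**Proof:** Given in Appendix A.3.

**Remark:** We use only that $\pi$ is nonnegative and convex, and that the charges are nonnegative and sublinear. The same substitution therefore optimizes the deflections in the general program [12, (6.30)], where bounds without a deflection remain hard constraints. In our setting, (4.3) is again an SOCP of polynomial size.

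## 5 Example: A Model that Resists Approximation

### 5.1 A Single Block

We need a norm that has a small linear program and is also the maximum of few linear functions. Alternating $\ell_1$ and $\ell_\infty$ sums have both properties, as Figiel et al. [10] observed. We write them in coordinates in which the linear functions form a group.

Let $C_0=E_0=\{-1,1\}$. Define subsets of $\mathbb R^{4^{h+1}}$ by

$$
\begin{aligned}
C_{h+1}&=\{(c,\pm c):c\in C_h\times C_h\},\\
E_{h+1}&=\{\tfrac12(f+g,\ f-g):f,g\in(E_h\times\{0\})\cup(\{0\}\times E_h)\}.
\end{aligned}
$$

Fix $h\ge1$ and a power of two $k\ge1$. Let $H_k$ be the set of rows of the Sylvester–Hadamard matrix of order $k$, and put

$$
C=\{(\chi_1c,\dots,\chi_kc):\chi\in H_k,\ c\in C_h\},\qquad D=k4^h,\qquad L=2^{h+1}-1+\log_2k .
$$

For $w=(w^1,\dots,w^k)\in\mathbb R^D$, a *block* with input $w$ is the linear program

$$
\begin{array}{lll}
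\min\limits_{y\ge0}&\frac1k\sum_{\chi\in H_k}\sum_{f\in E_h}y_{\chi f}\\
\text{s.t.}&\sum_{f}y_{\chi f}\,f=\sum_{s=1}^k\chi_sw^s&\forall\chi\in H_k\\
&\sum_fy_{\chi f}=\sum_fy_{ef}&\forall\chi\in H_k\setminus\{e\}.
\end{array}\tag{5.1}
$$

**Proposition 3**

1. *There are $\omega^1,\dots,\omega^D\in\mathbb Z_2^L$, any three of them linearly independent, such that*
$$C=\big\{\big((-1)^{\zeta'\omega^j}\big)_{j\in[D]}:\zeta\in\mathbb Z_2^L\big\}.$$
2. *Problem (5.1) has $k8^{2^h}/4$ variables and optimal value $\nu(w)=\max_{c\in C}c'w$. Each variable has a deflection whose charge is $2k$ times its cost.*

**Proof:** Given in Appendix B.1.

### 5.2 Connecting the Blocks

Take an integer $r\ge L$. Index the uncertainties by the $N=2^r-1$ nonzero vectors of $\mathbb Z_2^r$. For each $\beta\in[N]$, choose a matrix $\Phi_\beta\in\mathbb Z_2^{r\times L}$ of rank $L$, and put $v(\beta,j)=\Phi_\beta\omega^j$.

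The model has $n=ND$ first-stage variables $x_{\beta j}$ and $N$ blocks. Block $\beta$ receives the input $(x_{\beta j}\tilde z_{v(\beta,j)})_{j\in[D]}$. All recourse variables observe $\tilde z$, and $M=0$. This model is two-stage, homogeneous and $2k$-deflectable. Its optimal recourse cost and the worst-case expectation of that cost are

$$
Q(x,z)=\sum_{\beta=1}^N\nu\big((x_{\beta j}z_{v(\beta,j)})_j\big),\qquad Z(x)=\sup_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}\big(Q(x,\tilde z)\big).
$$

An optimal solution of (5.1) can be chosen measurably in $w$, and $Q$ is positively homogeneous in $z$. Hence

$$\mathcal X(\rho)=\{(x,t):\rho Z(x)\le t\}.\tag{5.2}$$

### 5.3 Properties of the Model

Consider the following group of sign vectors of length $n$:

$$G=\big\{(c^\beta_j\,\eta_{v(\beta,j)})_{\beta,j}:\ c^1,\dots,c^N\in C,\ \eta\in\{-1,1\}^N\big\}.$$

The cost is at least $n$ on $G$, but is much smaller on one of its cosets when $L\ll D$.

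**Proposition 4** *For every choice of the matrices $\Phi_\beta$:*

1. *$Z(x)\ge g'x$ for all $x\in\mathbb R^n$ and $g\in G$;*
2. *some $\bar x\in\{-1,1\}^n$ satisfies $Z(\bar x\circ g)\le2n\sqrt{L/D}$ for all $g\in G$.*

**Proof:** Given in Appendix B.2.

**Proposition 5** *Let $K$ be a positive integer with $128K^3D^9\le N$. Then the matrices $\Phi_\beta$ can be chosen so that $G$ is $K$-wise uniform.*

**Proof:** Given in Appendix B.3.

**Remark:** Pairwise independence within a constraint is a familiar source of hardness (Austrin and Mossel [1]), and Proposition 5 adapts the expansion argument for random parity constraints (see Schoenebeck [22]). The additional step is to connect the blocks through linear maps. One distribution with identity covariance is then costly in all blocks simultaneously, while the connections remain random enough for expansion.

## 6 Comparison of BDLDR with All Conic Approximations

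The *positive semidefinite rank* of a nonnegative matrix is the least order of positive semidefinite matrices $P_u,Q_g$ such that its entries equal $\mathrm{tr}(P_uQ_g)$. Let $T_\vartheta$ be the operator that multiplies each multilinear monomial of degree $j$ by $\vartheta^j$. We use the following result without proof.

**Theorem 2 (Pelleriti and Pokutta [20, Main Theorem 1])** *There are absolute constants $c_1,c_2>0$ for which the following holds. Let $d\ge1$, and let $G_1,G_2\subseteq\{-1,1\}^n$ be $2d$-wise uniform. For each $g\in G_2$, let $F_g$ be a multilinear polynomial of degree at most $d$ with values in $[0,1]$ on $G_1$. Suppose the average of $(T_{\vartheta^2}F_g)(g)$ over $G_2$ is at most $-\delta$, where $0<\vartheta<1$ and $\delta>0$. Then the positive semidefinite rank $R$ of $(F_g(u))_{u\in G_1,g\in G_2}$ satisfies*

$$c_2R^2\ge\delta\exp\big(c_1d(1-\vartheta)^{3/2}\big).$$

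Applying it to the model of Section 5 gives our main result.

**Theorem 3** *There is an $m_0$ such that the following holds whenever $m\ge m_0$ and $2\le\kappa\le m^{1/100}$. There is a homogeneous, two-stage, $\kappa$-deflectable model with $M=0$, whose numbers of recourse variables, first-stage variables, equations and uncertainties are each at most $m$, for which every $(\alpha,\rho)$-approximation with*

$$\alpha\rho\le\frac1{66}\sqrt{\kappa\log_2m}$$

*has size at least $\exp(m^{1/9})$.*

**Proof:** Given in Appendix C.

**Remark 1:** Theorem 1 attains $\alpha\rho=\Lambda\sqrt\kappa$, with $\alpha=2$ in general and with $\rho=1$ for homogeneous models. For large $m$, this is less than 80 times the threshold in Theorem 3. Thus, in the stated range, the best worst-case value of $\alpha\rho$ is $\Theta(\sqrt{\kappa\log m})$. This order is the same whether we allow only the SOCP of [12] or every semidefinite program of size below $\exp(m^{1/9})$.

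**Remark 2:** The proof uses two properties of $\mathbb F$. Every member has $\mathrm E(\tilde z_v^2)\le1$ for all $v$, and every distribution on $\{-1,1\}^N$ with mean zero and identity covariance is a member. Theorem 3 holds for any family with these properties, with $\mathbb F(\rho)$ obtained by scaling. It therefore survives if the modeler also knows that the support lies in $[-1,1]^N$, or even that each component is a fair sign.

## 7 Conclusions

For models with bounded deflection cost and known mean and covariance, the BDLDR has the best worst-case order of any safe conic approximation of size below $\exp(m^{1/9})$, provided $2\le\kappa\le m^{1/100}$. Richer formulations can help greatly on particular instances. Over this class, they can improve only the constant in the guarantee.

Three questions remain. For nonhomogeneous models with $\rho=1$, our bounds match for fixed $\kappa$, but leave the dependence on $\kappa$ between $\sqrt\kappa$ and $\kappa$. Our lower bound does not address algorithms that adapt to the first-stage costs. Finally, it uses distributions that are only pairwise independent, so it does not cover the bounds of [12] that combine full independence with directional deviations.

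## References

[1] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 18:249–271, 2009.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99:351–376, 2004.

[3] A. Ben-Tal, A. Nemirovski, and C. Roos. Robust solutions of uncertain quadratic and conic-quadratic problems. *SIAM Journal on Optimization*, 13:535–560, 2002.

[4] D. Bertsimas, X. V. Doan, K. Natarajan, and C.-P. Teo. Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research*, 35:580–602, 2010.

[5] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134:491–531, 2012.

[6] D. Bertsimas, M. Sim, and M. Zhang. Adaptive distributionally robust optimization. *Management Science*, 65:604–618, 2019.

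[7] X. Chen, M. Sim, P. Sun, and J. Zhang. A linear decision-based approximation approach to stochastic programming. *Operations Research*, 56:344–357, 2008.

[8] G. B. Dantzig. *Linear Programming and Extensions*. Princeton University Press, 1963.

[9] O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research*, 46:674–711, 2021.

[10] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139:53–94, 1977.

[11] A. Georghiou, W. Wiesemann, and D. Kuhn. Generalized decision rule approximations for stochastic programming via liftings. *Mathematical Programming*, 152:301–338, 2015.

[12] J. Goh and M. Sim. Distributionally robust optimization and its tractable approximations. *Operations Research*, 58:902–917, 2010. Numbering refers to the July 2009 manuscript.

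[13] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[14] G. A. Hanasusanto and D. Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research*, 66:849–869, 2018.

[15] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. Preprint, arXiv:2612.02300, 2026.

[16] D. Kuhn, W. Wiesemann, and A. Georghiou. Primal and dual linear decision rules in stochastic and robust optimization. *Mathematical Programming*, 130:177–209, 2011.

[17] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015.

[18] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473, 1999.

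[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.

[21] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 201–209, 1958.

[22] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS*, 2008.

[23] S. Thomä, M. Schiffer, and W. Wiesemann. A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. arXiv:2409.10295, 2024.

[24] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.

## Appendix A Proofs for the BDLDR

### A.1 Proof of Proposition 1

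Let $\tilde\xi$ be uniform on $\{-1,1\}^N$, and set $Y=\rho^{-1}\mathrm E\big(y(\rho\tilde\xi)\tilde\xi'\big)$. Feasibility gives $UY=A(x)$. Independence gives $Y_{ij}=0$ for $j\notin I_i$.

Put $u^i=Y_i'/\|Y_i\|$, with $u^i=0$ if $Y_i=0$. Let $W(\xi)=\max_i|u^{i\prime}\xi|$ and $\tau=\Lambda-1$. By Hoeffding's inequality and a union bound,

$$
\mathrm E\big(((W-\tau)^+)^2\big)\le\int_0^\infty2s\cdot2m\exp\big(-(\tau+s)^2/2\big)\,ds\le4m\exp(-\tau^2/2)=\tfrac14 .
$$

For a unit vector $u$, we have $\mathrm E((u'\tilde\xi)^2)=1$ and $\mathrm E((u'\tilde\xi)^4)\le3$. The Cauchy–Schwarz inequality therefore gives

$$\mathrm E(W)\le\tau+\tfrac12<\Lambda,\qquad\mathrm E\big(W\,(u'\tilde\xi)^2\big)\le\tau+\tfrac{\sqrt3}2<\Lambda .$$

Give each sign vector $\xi$ the mass $2^{-N}W(\xi)/\Lambda$. This measure is symmetric, has total mass $1-\theta$ with $\theta>0$, and has a second moment matrix $S\preceq I$. Add mass $\theta/(2N)$ at each of the points

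$$\pm\sqrt{N/\theta}\,(I-S)^{1/2}e^j,\qquad j\in[N].$$

The result belongs to $\mathbb F(1)$. Let $\mathbb P^*$ be its image under multiplication by $\rho$, and put $y^0=\mathrm E_{\mathbb P^*}(y(\tilde z))$. Since $\mathbb P^*$ has mean zero, $Uy^0=a(x)$.

Finally, let $f=y_i$ with $i\in J$, or $f=\bar y_i-y_i$ with $i\in\bar J$. In either case $f\ge0$ everywhere, so

$$
\rho\|Y_i\|=\big|\mathrm E\big(f(\rho\tilde\xi)\,u^{i\prime}\tilde\xi\big)\big|\le\mathrm E\big(f(\rho\tilde\xi)W(\tilde\xi)\big)\le\Lambda\,\mathrm E_{\mathbb P^*}\big(f(\tilde z)\big).\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

Let a policy $y$ certify that $(x,t)\in\mathcal X(\rho)$, and apply Proposition 1. Since $\mathbb P^*\in\mathbb F(\rho)$, we have $0\le d^{l\prime}y^0\le t_l$ for all $l$. Write

$$\phi(s)=\tfrac12\big(\sqrt{1+s^2}-1\big).$$

For $i\in J$, let $\mu_i$ be the distance from $y_i^0$ to its nearest finite bound. Then $\|Y_i\|\le\Lambda\mu_i/\rho$. The function $\pi$ is nondecreasing in its first argument and in $\|Y_i\|$. Each value of $\pi$ belonging to $i$ in (4.2) is therefore at most

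$$\pi(-\mu_i,Y_i)\le\mu_i\,\phi(\Lambda/\rho)\le y_i^0\,\phi(\Lambda/\rho).$$

By Definition 1, the left side of (4.2) is at most $(1+\kappa\phi(\Lambda/\rho))\,d^{l\prime}y^0\le\alpha t_l$. Hence $(x,\alpha t)\in\mathcal B$.

Statements 1 and 2 follow from $\phi(s)\le s^2/4$ and $\phi(s)\le s/2$. In a homogeneous model, the policy $z\mapsto\rho\,y(z/\rho)$ is feasible whenever $y$ is. Thus $(x,t)\in\mathcal X(1)$ implies $(x,\rho t)\in\mathcal X(\rho)$. Statement 1 with $\varepsilon=1$ and $\rho=\Lambda\sqrt\kappa/2$ now gives statement 3. ∎

### A.3 Proof of Proposition 2

Given deflections and a solution of (4.1)–(4.2), set $w^i=\pi(-y_i^0,Y_i)\,p^i$ and $\bar w^i=\pi(y_i^0-\bar y_i,Y_i)\,q^i$. These satisfy (4.3), because the charges are positively homogeneous.

Conversely, take a solution of (4.1) and (4.3). If $w_i^i>0$, then $p^i=w^i/w_i^i$ is a deflection, and

$$\gamma^l(p^i)\,\pi(-y_i^0,Y_i)\le\gamma^l(w^i)\qquad\text{for all }l.$$

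If $w_i^i=0$, then $\pi(-y_i^0,Y_i)=0$, and this inequality holds for any deflection. The upper bounds are handled in the same way, with $q^i=\bar w^i/(-\bar w_i^i)$. Summing gives (4.2). ∎

## Appendix B Proofs for the Hard Model

### B.1 Proof of Proposition 3

*Statement 1.* The sets $C_h$, $H_k$ and $C$ are groups under componentwise multiplication. From $|C_{h+1}|=2|C_h|^2$ we obtain $|C|=k|C_h|=2^L$. Thus $C$ is isomorphic to $\mathbb Z_2^L$. Its coordinates are characters, which gives the vectors $\omega^j$.

Call a group of sign vectors *separating* if it contains $-e$ and any two coordinates differ on some member. The group $C_0$ is separating. If $\Gamma$ is separating, so is $\Gamma\times\Gamma$, since $(e,-e)$ distinguishes its halves. So is

$$\{(\chi_1c,\dots,\chi_kc):\chi\in H_k,\ c\in\Gamma\},$$

since a Hadamard matrix has distinct columns and we may take $c=e$. The group $C$ is built by these two operations, so it is separating.

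Because $-e\in C$, no odd number of the $\omega^j$ sum to zero. Because the coordinates are distinct characters, no two of them do. Any three are therefore linearly independent.

*Statement 2.* The set $E_h$ is symmetric and omits zero. The recursion $|E_{h+1}|=4|E_h|^2$ gives $|E_h|=8^{2^h}/4$.

We claim that $\nu_h(w)=\max_{c\in C_h}c'w$ is a norm with unit ball $\mathrm{conv}(E_h)$. This is clear for $h=0$. If it holds for $h$, then $\hat\nu(u^1,u^2)=\nu_h(u^1)+\nu_h(u^2)$ is a norm whose unit ball is the convex hull of $(E_h\times\{0\})\cup(\{0\}\times E_h)$. Moreover,

$$\nu_{h+1}(u,w)=\max\{\hat\nu(u+w),\ \hat\nu(u-w)\}.$$

The unit ball of $\nu_{h+1}$ is thus the image of the product of two unit balls of $\hat\nu$ under $(f,g)\mapsto\frac12(f+g,f-g)$. This image is $\mathrm{conv}(E_{h+1})$, which proves the claim.

The objective of (5.1) equals the common total $\theta=\sum_fy_{\chi f}$. A total $\theta\ge0$ is attainable exactly when $\sum_s\chi_sw^s\in\theta\,\mathrm{conv}(E_h)$ for every $\chi$. The optimal value is therefore

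$$\max_{\chi\in H_k}\nu_h\Big(\sum_s\chi_sw^s\Big)=\nu(w).$$

To deflect $y_{\chi f}$, add one to $y_{\psi f}$ and to $y_{\psi,-f}$ for every $\psi\in H_k$. This preserves all equations and has charge $2$, which is $2k$ times the cost $1/k$. ∎

### B.2 Proof of Proposition 4

*Statement 1.* Write $g_{\beta j}=c^\beta_j\eta_{v(\beta,j)}$. Let $\tilde\zeta$ be uniform on $\mathbb Z_2^r$, and put

$$\tilde z_v=\eta_v(-1)^{\tilde\zeta'v}.$$

The indices $v$ are distinct and nonzero, so $\tilde z$ has mean zero and identity covariance. For each realization $\zeta$ and each block $\beta$, the vector with entries

$$(-1)^{\zeta'v(\beta,j)}=(-1)^{(\Phi_\beta'\zeta)'\omega^j},\qquad j\in[D],$$

belongs to $C$. So does its product with $c^\beta$. Using that product in the maximum that defines $\nu$, we obtain

$$Q(x,z)\ge\sum_{\beta,j}c^\beta_j(-1)^{\zeta'v(\beta,j)}\,x_{\beta j}\,z_{v(\beta,j)}=g'x$$

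for every realization. Hence $Z(x)\ge g'x$.

*Statement 2.* Let $\Delta_v$ be the number of pairs $(\beta,j)$ with $v(\beta,j)=v$, so that $\sum_v\Delta_v=n$. For $u\in\{-1,1\}^n$, define

$$S_v(u)=\sum_{(\beta,j):\,v(\beta,j)=v}u_{\beta j},\qquad\Psi(u)=\sum_{v:\,\Delta_v>0}\frac{S_v(u)^2}{\Delta_v}.$$

If $u$ is uniformly random, the sums $S_v$ are independent. With an independent standard normal $\tilde s$, the bound $\cosh a\le\exp(a^2/2)$ gives

$$
\mathrm E\exp\Big(\frac{S_v^2}{4\Delta_v}\Big)=\mathrm E\exp\Big(\frac{\tilde sS_v}{\sqrt{2\Delta_v}}\Big)\le\mathrm E\exp(\tilde s^2/4)=\sqrt2 .
$$

For a uniformly random sign vector $\tilde x$, it follows that

$$\mathrm E\sum_{c\in C^N}\exp\big(\Psi(\tilde x\circ c)/4\big)\le2^{(L+1/2)N}.$$

Some $\bar x$ therefore satisfies $\Psi(\bar x\circ c)\le4(L+\frac12)N\ln2\le4LN$ for all $c\in C^N$, where we used $L\ge3$. By the Cauchy–Schwarz inequality,

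$$
Q(\bar x,z)=\max_{c\in C^N}\sum_vz_vS_v(\bar x\circ c)\le2\sqrt{LN}\,\Big(\sum_v\Delta_vz_v^2\Big)^{1/2}.
$$

The norm $\nu$ is invariant under multiplication by members of $C$. For $g$ as in statement 1, we thus have $Q(\bar x\circ g,z)=Q(\bar x,\eta\circ z)$, and the same bound applies. Jensen's inequality and $\mathrm E(\tilde z_v^2)\le1$ give

$$Z(\bar x\circ g)\le2\sqrt{LNn}=2n\sqrt{L/D}.\qquad\blacksquare$$

### B.3 Proof of Proposition 5

Choose the $\Phi_\beta$ independently and uniformly among the matrices of rank $L$. Call a nonempty set $S\subseteq[N]\times[D]$ of positions *bad* if

- for each block $\beta$, the vectors $\omega^j$ with $(\beta,j)\in S$ sum to zero, and
- each uncertainty occurs as $v(\beta,j)$ for an even number of positions in $S$.

A uniform member of $G$ is obtained by choosing the $c^\beta$ and $\eta$ independently and uniformly. The product of its coordinates over a nonempty $S$ has mean zero unless $S$ is bad. It is therefore enough to exclude bad sets of at most $K$ positions.

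Suppose such a set meets $s\le K$ blocks. By Proposition 3, it contains more than three positions of each of these blocks. Select three in each. The map $j\mapsto v(\beta,j)$ is injective, so every selected position shares its uncertainty with another of the $s$ blocks. List these blocks in increasing or in decreasing order. In one of the two orders, at least $3s/2$ selected positions share their uncertainty with an earlier block. Call those positions *marked*.

There are at most $N^s$ choices of blocks, two orders, and $D^{3s}$ choices of at most three marked positions per block. Fix these choices and reveal the matrices in the chosen order.

Earlier blocks use at most $KD$ uncertainties. The marked vectors $\omega^j$ of the current block are linearly independent, so their images form a uniformly random independent tuple. Given the preceding images, each is uniform on at least $2^r-4\ge N/2$ vectors. It therefore falls among the earlier uncertainties with conditional probability at most $2KD/N\le1$.

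The probability that a bad set of at most $K$ positions exists is consequently at most

$$
\sum_{s=1}^K2N^sD^{3s}\Big(\frac{2KD}N\Big)^{3s/2}=2\sum_{s=1}^K\Big(\frac{8K^3D^9}N\Big)^{s/2}\le2\sum_{s\ge1}4^{-s}=\frac23<1.\qquad\blacksquare
$$

## Appendix C Proof of the Lower Bound

### C.1 Lemma: From Size to Rank

We recall the standard factorization argument [13, 24].

**Lemma 4** *Let $\mathcal A$ have size $R$. Evaluate finitely many affine functions that are nonnegative on $\mathcal A$ at finitely many points of $\mathcal A$. The resulting matrix has positive semidefinite rank at most $R+1$.*

**Proof:** Restrict the matrix inequality to the affine hull of its feasible set. Compress it to the range of its value at a relative interior point. This gives an equivalent, strictly feasible inequality $P(\xi)\succeq0$ of order at most $R$. By conic duality, each affine function that is nonnegative on its solutions equals $\mathrm{tr}(P(\xi)Q)+\mu$ for some $Q\succeq0$ and $\mu\ge0$. Choose a preimage $\xi$ of each point, and use the factors $\mathrm{diag}(P(\xi),1)$ and $\mathrm{diag}(Q,\mu)$. ∎

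### C.2 Proof of Theorem 3

*Parameters.* Put $\lambda=\log_2m$. Let $k$ be the largest power of two with $2k\le\kappa$. Choose $h$ with $\lambda/16<2^h\le\lambda/8$, and set

$$r=\lfloor\lambda/2\rfloor,\qquad N=2^r-1,\qquad K=\lfloor N^{1/4}\rfloor .$$

The following estimates hold for large $m$, uniformly in $\kappa$. We have $h\ge1$ and

$$L\le0.26\,\lambda\le r,\qquad\frac{\kappa\lambda^2}{1024}\le D\le m^{1/100}\lambda^2 .$$

Since $N=\Theta(m^{1/2})$ and $D^9\le m^{0.09}\lambda^{18}$, we have $128D^9\le N^{1/4}$. Hence $128K^3D^9\le N$. Build the model of Section 5 with matrices given by Proposition 5.

The model is $\kappa$-deflectable because $2k\le\kappa$. It has at most $Nk8^{2^h}\le m^{1/2+1/100+3/8}\le m$ recourse variables. Its numbers of first-stage variables, equations and uncertainties are at most $2ND\le m$. Also,

$$\frac14\sqrt{\frac DL}\ge\frac14\sqrt{\frac{\kappa\lambda}{266.24}}\ge\frac{\sqrt{\kappa\lambda}}{66}.\tag{C.1}$$

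*The matrix.* Let $\mathcal A$ be an $(\alpha,\rho)$-approximation of size $R$ with $\alpha\rho\le\sqrt{\kappa\lambda}/66$. Put $\theta=2\alpha\rho\sqrt{L/D}$. By (C.1), $\theta\le1/2$.

Let $G_1=\bar x\circ G$ and $G_2=G$. Both sets are $K$-wise uniform. Statement 2 of Proposition 4, together with (5.2) and Definition 2, shows that

$$(u,\theta n)\in\mathcal A\qquad\forall u\in G_1 .$$

Statement 1 of Proposition 4 and $\mathcal A\subseteq\mathcal X(1)$ show that $(t-g'x)/(2n)$ is nonnegative on $\mathcal A$ for every $g\in G_2$. By Lemma 4, the matrix with entries

$$F_g(u)=\frac12\Big(\theta-\frac{g'u}n\Big),\qquad u\in G_1,\ g\in G_2,$$

has positive semidefinite rank at most $R+1$. Its entries lie in $[0,3/4]$.

*The rank bound.* Each $F_g$ has degree one. With $\vartheta^2=3/4$,

$$(T_{\vartheta^2}F_g)(g)=\tfrac12\big(\theta-\tfrac34\big)\le-\tfrac18 .$$

Apply Theorem 2 with $d=\lfloor K/2\rfloor$ and $\delta=1/8$. It gives

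$$8c_2(R+1)^2\ge\exp\Big(c_1\big(1-\tfrac{\sqrt3}2\big)^{3/2}\lfloor K/2\rfloor\Big).$$

Since $K=\Theta(m^{1/8})$, we conclude that $R\ge\exp(m^{1/9})$ for all sufficiently large $m$. ∎
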